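# The number of simulations needed for unconstrained optimization with partial derivative information

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of finding an ε-stationary point of a nonconvex function f(y,z), with y ∈ ℝⁿ, z ∈ ℝᵐ and n ≥ 1, from exact values of f and ∇_z f. An evaluation at a new y is called a simulation. Let ∇f be L-Lipschitz, let Δ bound the initial optimality gap, and let T = LΔ/ε² exceed an absolute constant. If n+m ≥ 11, we prove that the optimal number of evaluations has order nT, even for randomized methods. No relation between dimension and accuracy is assumed. If n ≥ 11, order nT simulations are needed even when all other evaluations are free. If m ≥ 11 and s lies between an absolute constant and T, reducing the simulations to T/s requires at least order T s^{(m−11)/8} evaluations. For n ≤ 2 and s up to order √T, a decomposition algorithm achieves this reduction with T s^{O(m)} evaluations. When f is convex in z, the algorithm needs only O(log T) simulations for n = 1 and O(√T) for n = 2, with polynomially many evaluations.

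**Keywords** Unconstrained optimization · Partial derivative information · Derivative-free method · Oracle complexity

## 1 Introduction

Let $n\ge1$ and $m\ge0$, and consider the problem

$$\min f(x),\qquad x=(y,z)\in\mathbb R^n\times\mathbb R^m. \tag{1}$$

An *evaluation* at $x$ returns $f(x)$ and $\nabla_zf(x)$ exactly, but not $\nabla_yf(x)$. Liuzzi and Risi [9] solve (1) by alternating a pattern search in $y$ with an Armijo search in $z$, and they prove that some limit point is stationary. In their main example each new $y$ requires a numerical integration, while changing $z$ is cheap. We therefore call an evaluation a *simulation* if its $y$ has not been used before.

The purpose of such a decomposition is to profit from the easy block, and we ask how much any method can profit. We work under the following assumption, where $\|\cdot\|$ is the Euclidean norm.

**Assumption 1** The gradient of $f$ is $L$-Lipschitz, the level sets of $f$ are compact, and $f(0)-\inf f\le\Delta$.

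Put $T=L\Delta/\varepsilon^2$. An *$(N,Q)$-method* chooses its points adaptively, by measurable rules that may use a random seed. On every function satisfying Assumption 1 it makes at most $N$ simulations and at most $Q$ evaluations. With probability at least $1/2$, one evaluated point satisfies $\|\nabla f\|\le\varepsilon$. Requiring the output to be evaluated costs at most one evaluation. We allow $Q=\infty$, meaning any finite number.

Steepest descent with finite differences has $N\le Q=O(nT)$. For $T$ above an absolute constant, we prove the following.

- If $n+m\ge11$, the order $nT$ is optimal for $Q$.
- If $n\ge11$, it is optimal for $N$, however large $Q$ is.
- If $m\ge11$, it is optimal for $N$ for every $n$, unless $Q/T$ is exponential in $m$.
- If $n\le2$, work exponential in $m$ does save simulations. Convexity in $z$ makes this work polynomial.

Partial derivative information has been used in pattern search [1], in interpolation methods [5] and in convex min-min problems [6]. Upper bounds for derivative-free methods appear in [10,13]. The lower bound $\Omega(T)$ of [3] concerns gradient methods in a dimension that grows with $T$. For exact values, Peng, Tang and Jia [11] prove a deterministic bound $\Omega(nT)$, valid for instance when $500<T\le n/\log(en)$, and they show that their hard functions are easier for randomized methods. Combining their work with that of Xia and Yuan [14], they also obtain matching bounds in a window of parameters.

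In low dimension, $O(\log T)$ evaluations of $f$ and $f'$ suffice on the line [4], and $O(\sqrt T)$ values suffice in the plane [7]. The preprint [15] treats the optimality of gradient descent in fixed dimension and includes a lower bound for each fixed dimension at least six. We therefore claim no priority for the order $\varepsilon^{-2}$ in a fixed dimension. To our knowledge, what is new here is the randomized bound $nT$, uniform in $n$ and $T$, and the trade-off between simulations and evaluations.

We borrow three ideas: hiding a descent path [2,12], Lasry–Lions regularization [8], and, for the algorithm, trapping by parallel cuts [2,7].

Section 2 illustrates the cost model. Section 3 describes a smoothing map, which Sect. 4 uses to build hard functions. The lower bounds are proved in Sect. 5, and the algorithm is analysed in Sect. 6. Two standard proofs are deferred to the appendix. The letters $c$ and $C$ denote positive absolute constants.

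## 2 An illustrative example

Consider a version of the estimation problem in [9]. A differential equation with parameters $y$ has $m$ outputs. Each is observed $M$ times, with Gaussian noise of unknown standard deviation $e^{z_i}$. If $r_i(y)$ is the residual sum of squares of output $i$, the negative log-likelihood is, up to a constant,

$$f(y,z)=\sum_{i=1}^m\Big(Mz_i+\tfrac12e^{-2z_i}r_i(y)\Big).$$

One integration gives all the $r_i(y)$. After that, $f(y,\cdot)$ and its gradient are available at negligible cost, so $N$ is the natural measure of work.

This function is convex in $z$, but a richer noise model, such as a mixture, need not be. The example only motivates the cost model, since its gradient is not globally Lipschitz. Under Assumption 1, convexity in $z$ makes an exponential difference. With one expensive parameter and evaluations polynomial in $m$ and $T$, it permits $O(\log T)$ simulations. Without it, order $T$ simulations are needed for large $m$.

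## 3 A smoothing map

Let $P$ be a nonempty closed set of pairs $(p,h)$, where $p$ is a point of a Euclidean space and $h\ge0$ is its *height*. Following [8], define

$$G_P(x)=\min_{(p,h)\in P}\{h+\|x-p\|^2\},\qquad E_P(x)=\max_{x'}\{G_P(x')-2\|x'-x\|^2\}. \tag{2}$$

The maximizer is unique, and we denote it by $\hat x$. A pair that attains the minimum in $G_P(\hat x)$ is *active for $x$*. We use the same word for its point $p$.

**Proposition 2**

(i) *$E_P\ge G_P\ge0$, and $\nabla E_P$ is 4-Lipschitz.*

(ii) *$\nabla E_P(x)$ is a convex combination of vectors $2(\hat x-p)$ with $p$ active for $x$. Every such $p$ satisfies $\|x-p\|\le\frac32G_P(\hat x)^{1/2}$.*

(iii) *If a closed set $P'\subset P$ contains all pairs active for $x$, then $E_{P'}$ and $E_P$ have the same value and gradient at $x$.*

*Proof* See the appendix. □

## 4 A family of hard functions

Our functions decrease along a random curve. Smoothness forces a valley of depth $h$ to have width of order $\sqrt h$, and a wide valley is easy to follow. We therefore run the curve through nested *rooms*, whose floors keep the valley shallow. The floors slope backwards, so they contain no stationary points. Each room is wide in one group of coordinates, where it hides its exit. The next room is thin in that group, so it is hard to find without knowing the exit.

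Fix integers $q\ge5$ and $d\ge0$, and reals $H\ge\rho\ge\rho_*:=2^{2275}$. The variables are

$$x=(t,u_0,u_1,u_2)\in\mathbb R\times\mathbb R^q\times\mathbb R^q\times\mathbb R^d .$$

We call $t$ the *time* and $u_0,u_1,u_2$ the *registers*. If $d=0$, the last register is absent. The unit vector of the time axis is $e_t$.

**Scales.** Put $\rho_1=\rho$ and $\tau_0=0$. For $j\ge1$, let

$$\rho_{j+1}=\rho_j^{7/5},\quad \tau_j=2^{-j-5}\rho_j,\quad D_j=\tau_j/20,\quad \omega_j=\rho_j^{5/7},\quad R_j=2\rho_j^{1/2}.$$

We have $\rho_j^{1/175}\ge2^{2j+11}$ and $\omega_{j+1}=\rho_j$. It follows that

$$10R_{j+1}\le\omega_j\le\frac{\tau_j}{40},\qquad \tau_{j-1}+2\sum_{i<j}D_i\le\frac{\omega_j}{10}, \tag{3}$$

$$2\omega_j/D_j\le2^{-j}\rho_j^{-7/25}. \tag{4}$$

**Stages.** A *stage* $S$ of level $j$ is an interval $[t_0,t_1)$ of length $\rho_j$, with a label $b(S)\in\{0,1\}$. It has the following parts.

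- Its *core* is $[t_0+3\tau_j,\,t_1-2\tau_j]$.
- Its *move* is $[t_1-4\tau_j,\,t_1-3\tau_j]$.
- If $j\ge2$, its *children* are consecutive stages of level $j-1$ starting at $t_0+3\tau_j$. Their number is the largest even integer not exceeding $(\rho_j-8\tau_j)/\rho_{j-1}$. Their labels alternate, starting with $b(S)$.

Thus the children precede the move, and the last child has label $1-b(S)$.

The first stage of level one is $[0,\rho)$, with label 0. The first stage of level $j+1$ is the one whose first child is the first stage of level $j$. We use these stages and all their descendants, so every stage has a parent.

Children fill a fraction at least $1-2^{-j-1}$ of a stage of level $j\ge2$. Hence stages of level one fill at least half of every stage, and every move of level $j$ starts at a time at least $\rho_j/2$. If $\rho_j\le H<\rho_{j+1}$, at least $H/(2\rho_j)$ stages of level $j$ end by time $H$. Therefore

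$$[0,H]\text{ contains at least }H/(4\rho)\text{ stages of level one.} \tag{5}$$

**The curve.** Each stage $S$ of level $j$ receives a *secret* $\xi_S$, uniform in the ball of radius $D_j$ about the origin of $\mathbb R^q$. Each stage of level one also receives a *key* $\theta_S$, uniform on the unit sphere of $\mathbb R^d$, with $\theta_S=0$ if $d=0$. All these vectors are independent.

Let $\gamma^j:\mathbb R\to\mathbb R^q\times\mathbb R^q$ be continuous, vanish for $t\le0$, and change only during moves of level $j$. During the move of $S$, its component $b(S)$ passes affinely from its current value to $\xi_S$, and the other component stays fixed. Set $(\Gamma_0,\Gamma_1)=\sum_j\gamma^j$.

Let $\Gamma_2$ be the continuous function that equals $D_1\theta_S$ on the move of each stage $S$ of level one, is affine on the two adjacent intervals of length $\tau_1$, and vanishes elsewhere. No two of these motions overlap, so $\Gamma=(\Gamma_0,\Gamma_1,\Gamma_2)$ is $\frac1{10}$-Lipschitz.

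**Rooms.** Let $S=[t_0,t_1)$ have level $j$. Put $a_{1-b(S)}=\omega_j$ and $a_{b(S)}=a_2=\tau_j$. The *room* of $S$ is the convex set

$$K_S=\big\{x:\ t\le t_1-\tau_j,\ \ \|u_b-\Gamma_b(t_0)\|\le\min\{t-t_0-\tau_j,\ a_b\}\ \text{ for all }b\big\}.$$

Its *apex* is $(t_0+\tau_j,\Gamma(t_0))$. By construction and (3),

$$\Gamma(t)=\Gamma(t_0)\ \text{ on }[t_0,t_0+3\tau_j],\qquad \|\Gamma_b(t)-\Gamma_b(t_0)\|\le a_b/8\ \text{ on }S. \tag{6}$$

Also $\Gamma_2(t_0)=0$, so rooms are invariant under orthogonal maps of $u_2$.

Let $P$ consist of the curve points $(t,\Gamma(t))$, with height 0, and the points of every room $K_S$, with height $\rho_j+2(t-t_0)\le3\rho_j$. This is a locally finite union of closed sets. Write $G=G_P$, and define

$$F(x)=E_P(x)-t+\max\{t-H,0\}^2. \tag{7}$$

**Proposition 3** *For every choice of secrets and keys, the following hold.*

(i) *$\nabla F$ is 6-Lipschitz, $F$ has compact level sets, $F(0)=0$, and $F\ge-H-\frac14$.*

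(ii) *Let $S$ have level $j$, and let $p$ be active for $x$. Suppose that $p$ is a curve point with time in the core of $S$, or a point in the room of a proper descendant of $S$. Then $\|\hat x-p\|\le R_j$ and $\|x-p\|\le\frac32R_j$.*

(iii) *If $\|\nabla F(x)\|\le\frac1{18}$, then a curve point with time greater than $H-1$ is active for $x$.*

*Proof* (i) The Lipschitz bound and the lower bound follow from Proposition 2(i). The origin lies on the curve, so $G(x')\le\|x'\|^2$ and $E_P(0)=0$. On a level set of $F$, both $t$ and $G$ are bounded. Such a set lies within a bounded distance of a bounded piece of the curve and finitely many rooms.

(ii) In each register, $p$ is within $a_b/8+\tau_{j-1}$ of $\Gamma_b(t_0)$, and its time lies in the core. By (3), $K_S$ contains the ball of radius $R_j$ about $p$. Put $\delta=\|\hat x-p\|$. If $\delta>R_j$, then

$$G(\hat x)\le3\rho_j+(\delta-R_j)^2<R_j^2+(\delta-R_j)^2\le\delta^2\le G(\hat x),$$

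which is impossible. Hence $\delta\le R_j$, so $\hat x\in K_S$ and $G(\hat x)\le R_j^2$. Now apply Proposition 2(ii).

(iii) Write $\hat x=(\hat t,\hat u)$ and $v=\hat u-\Gamma(\hat t)$. Let $e_b=v_b/\|v_b\|$, with $e_b=0$ if $v_b=0$, and put

$$V=(1,10e_0,10e_1,10e_2).$$

Then $\|V\|<18$. We claim that if $G(\hat x)\ge\frac1{16}$, then

$$\langle V,2(\hat x-p)\rangle\ge2\quad\text{for every active }p. \tag{8}$$

First let $p=(\sigma,\Gamma(\sigma))$ be active with height 0. It is a nearest curve point to $\hat x$. Thus $\delta=\|\hat x-p\|$ satisfies $\frac14\le\delta\le\|v\|$, and $|\hat t-\sigma|\le\delta$. The left side of (8) is at least $-2\delta+20(\delta-\sqrt3\,\delta/10)\ge14\delta>2$.

Next let $p=(p_t,p_0,p_1,p_2)$ be active as a point of the room of $S=[t_0,t_1)$, of level $j$. It is not the apex, because the apex also occurs in $P$ with height 0. It minimizes $2p_t+\|\hat x-p\|^2$ over $K_S$, so the Karush–Kuhn–Tucker conditions give

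$$2(\hat x-p)=\Big(2+\beta-\sum_b\alpha_b\Big)e_t+\sum_b(\alpha_b+\alpha_b')\nu_b,\qquad \alpha_b,\alpha_b',\beta\ge0.$$

The sums run over the registers in which $\|p_b-\Gamma_b(t_0)\|$ equals $r_b:=\min\{p_t-t_0-\tau_j,a_b\}>0$. The vector $\nu_b$ is the unit vector along $p_b-\Gamma_b(t_0)$ in that register.

By (ii), applied to the parent of $S$, we have $|\hat t-p_t|\le R_{j+1}<\tau_j$. Hence $\hat t\in S$. If $p_t<t_0+2\tau_j$, then $\Gamma(\hat t)=\Gamma(t_0)$. Otherwise $r_b=a_b$. In both cases (6) gives $\|\Gamma_b(\hat t)-\Gamma_b(t_0)\|\le r_b/8$. Since $\hat u_b-\Gamma_b(t_0)=\lambda_b\nu_b$ with $\lambda_b\ge r_b$, we obtain $\langle e_b,\nu_b\rangle\ge7/9$. This proves (8).

By Proposition 2(ii) and (7), inequality (8) implies $\langle V,\nabla F(x)\rangle\ge1$, and so $\|\nabla F(x)\|>\frac1{18}$.

Consequently, $\|\nabla F(x)\|\le\frac1{18}$ forces $G(\hat x)<\frac1{16}$. Then only curve points are active, they lie within $3/8$ of $x$, and $\|\nabla E_P(x)\|<\frac12$. If $t\le H$, this would give $\partial_tF(x)<-\frac12$. Hence $t>H$. □

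## 5 The lower bounds

**Proposition 4** *Let $F$ be the random function (7). Suppose that a method receives, at each evaluation, $F$ and its derivatives with respect to $(t,u_0,u_1)$. Suppose that it always stops, having used at most $N$ distinct values of $(t,u_2)$ and at most $Z$ distinct values of $(t,u_0,u_1)$. If it evaluates a point with $\|\nabla F\|\le\frac1{18}$ with probability at least $\frac12$, then*

$$H\le\frac{40\rho N}{\max\{d,1\}}+32\,Z\rho^{-7(q-5)/25}. \tag{9}$$

*Proof* We introduce a referee who marks secrets as *revealed*. We show that the answers depend on no other secrets, and then we count the revealed ones.

*Step 1: the referee.* A point $x$ *opens* a stage $S$ of level one if $t\in S$ and $\|u_2-D_1\theta_S\|\le D_1/2$.

Now let $S$ have level $j$, label $b$ and parent $S^+$. Its *exit* is

$$\chi_S=\xi_S+\sum_{i>j}\gamma_b^i(\text{start of }S^+).$$

Its *window* $W_S$ is the half-open interval from the start of its move to the end of its next sibling. If $S$ is the last child, the window runs to the end of $S^+$. A given time lies in at most two windows of each level, and in finitely many altogether. The point $x$ *guesses* $S$ if $t\in W_S$ and $\|u_b-\chi_S\|\le2\omega_j$.

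Order the moves by time, and call the first move with an unrevealed secret the *frontier*. Initially nothing is revealed. When $x$ is submitted, the referee repeatedly applies the first applicable rule below.

(a) If the frontier has level at least two, reveal its secret.

(b) If $x$ opens the stage of the frontier, reveal its secret.

(c) Test, in a fixed order, the unrevealed stages $S$ such that $t\in W_S$ and $S^+$ contains the frontier. As soon as $x$ guesses one, reveal the secrets of all proper descendants of $S^+$.

This process terminates, and the revealed moves always form an initial segment. In a test of $S$, the vector $\chi_S-\xi_S$ depends only on revealed secrets. After the process the frontier has level one. Denote its starting time by $t^*$.

*Step 2: active points precede the frontier.* The *date* of a curve point is its time. The date of a point of a room is the time of the room's apex. We claim that every $p$ active for $x$ has date $\sigma\le t^*$. Suppose that $\sigma>t^*$.

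If $\sigma$ lies in the frontier move, then $p$ is a curve point. Proposition 3(ii) gives $\|x-p\|\le\frac32R_1\le D_1/2$. Thus rule (b) applies, a contradiction.

Otherwise, let $j$ be the largest level of a move contained in $[t^*,\sigma]$. Let $S$ be the stage of the last such move of level $j$, and put $b=b(S)$. The stage of level $j+1$ containing $t^*$ has not completed its move by time $\sigma$. It is therefore the parent $S^+$, and $\sigma$ lies in its core.

Suppose that $p$ comes from the room of a stage $U$. The stage of the same level that contains $t^*$ has its apex before $t^*$, so it ends before $U$ starts. Its move lies in $[t^*,\sigma]$, and hence $U$ has level at most $j$. The rooms of $S$ and its descendants have their apexes before the move of $S$. By the choice of $S$, it follows that $U$ is the next sibling of $S$ or a descendant of that sibling.

For both kinds of point, Proposition 3(ii) now gives

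$$\|x-p\|\le\tfrac32R_{j+1}<\tau_j,$$

and therefore $t\in W_S$.

Between the end of the move of $S$ and time $\sigma$, only one move of level at least $j$ can have begun. It belongs to the next sibling, or to $S^+$ if $S$ is the last child. In either case its label is $1-b$. Thus $\sum_{i\ge j}\gamma_b^i(\sigma)=\chi_S$, and (3) gives $\|\Gamma_b(\sigma)-\chi_S\|\le\omega_j/10$.

Moreover, $\|p_b-\Gamma_b(\sigma)\|\le\omega_j$. This is trivial for a curve point. The room of the next sibling has radius at most $\omega_j$ in register $b$, and rooms of lower level have all radii at most $\tau_{j-1}\le\omega_j$.

Adding the three estimates gives $\|u_b-\chi_S\|\le2\omega_j$. Since $S$ is unrevealed, rule (c) applies. This contradiction proves the claim.

*Step 3: the information in an answer.* Suppose that a curve point with $\Gamma_2\ne0$ is active for $x$. By Proposition 3(ii), $t$ lies in the same stage of level one as that point.

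Let $P'$ consist of the pairs with date at most $t^*$, omitting the curve points with $\Gamma_2\ne0$ in those stages of level one that do not contain $t$. This set is closed and contains all active pairs. By Proposition 2(iii), the answer at $x$ can be computed from $E_{P'}$.

The set $P'$ depends only on the revealed secrets and, if $t$ lies in a stage $S$ of level one, on $\theta_S$. Two keys with the same inner product with $u_2$ are related by an orthogonal map fixing $u_2$. This map carries one version of $P'$ to the other. It therefore preserves the value at $x$ and the derivatives with respect to $(t,u_0,u_1)$.

Hence the answer is determined by $x$, the revealed secrets, and the single number $\langle\theta_S,u_2\rangle$. That number also decides whether $x$ opens $S$.

*Step 4: counting opened stages.* Fix a stage $S$ of level one. Let $N_S$ be the number of distinct pairs $(t,u_2)$ used with $t\in S$. We show that

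$$\Pr(S\text{ is opened})\le5\,\mathbb EN_S/\max\{d,1\}. \tag{10}$$

This is clear for $d=0$. For $d\ge1$, condition on the seed, all secrets and all other keys. By Step 3, the run sees $\theta_S$ only through adaptively chosen inner products. Orthonormalize their directions to obtain $w_1,w_2,\dots$.

Given the first $i-1$ products, the remaining part of $\theta_S$ is uniform on a sphere of radius at most 1 in a space of dimension $d-i+1$. If $w_i$ is used and $i\le d/2$, the conditional mean of $\langle\theta_S,w_i\rangle^2$ is therefore at most $2/d$. The sum $X$ of these squares satisfies $\mathbb EX\le2\,\mathbb EN_S/d$.

If $S$ is opened, then $\theta_S$ is within $1/2$ of the span of the directions. So either $N_S>d/2$ or $X\ge3/4$. Markov's inequality gives (10).

*Step 5: counting guessed stages.* Fix a stage $S$ of level $j$. Condition on the seed, all keys and all other secrets. Until $\xi_S$ is revealed, the run depends on it only through the outcomes of its tests in rule (c). Hence the distinct triples $(t,u_0,u_1)$ tested against $S$ follow a fixed list until the first success. Let $\ell\le\infty$ be the length of this list.

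Each entry guesses $S$ with probability at most $\pi_j=(2\omega_j/D_j)^q$. The probability of a success is thus at most $\min\{1,\ell\pi_j\}$. The $i$th entry is reached with probability at least $1-(i-1)\pi_j$, so the number $Z_S$ of entries tested has mean at least $\frac12\min\{\ell,1/\pi_j\}$. Removing the conditioning, we get

$$\Pr(\text{a test of }S\text{ succeeds})\le2\pi_j\,\mathbb EZ_S. \tag{11}$$

*Step 6: conclusion.* We have $\sum N_S\le N$, and $\sum Z_S\le2Z$ on each level. A successful test at level $j$ reveals at most $\rho_{j+1}/\rho$ secrets of level one. By (4),

$$\rho_{j+1}\pi_j\le2^{-j}\rho^{-7(q-5)/25}.$$

By (10) and (11), the expected number of revealed secrets of level one is at most

$$\frac{5N}{\max\{d,1\}}+\frac{4Z}{\rho}\,\rho^{-7(q-5)/25}.$$

If the method succeeds, Proposition 3(iii) and Step 2 give $t^*>H-1$. By (5), at least $H/(4\rho)$ secrets of level one have then been revealed. The expectation is therefore at least $H/(8\rho)$, and (9) follows. □

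We can now prove the main result.

**Theorem 5** *There are absolute constants $c>0$ and $s_0\ge2^8$ such that the following hold for all $n\ge1$, $m\ge0$, $T\ge s_0$ and every $(N,Q)$-method.*

(i) *If $n\ge11$, then $N\ge cnT$, even when $Q=\infty$.*

(ii) *If $n+m\ge11$, then $Q\ge cnT$.*

(iii) *If $m\ge11$, $s_0\le s\le T$ and $N\le T/s$, then $Q\ge cT\,s^{(m-11)/8}$.*

*Proof* Put $s_0=160000\rho_*$ and $H=T/2000$. We distribute the variables of $F$ among the coordinates of $(y,z)$, always placing $t$ and $u_2$ in $y$. For each unused coordinate we add half its square to $F$. Define

$$f(x)=\frac{1944\,\varepsilon^2}{L}\,F\Big(\frac{Lx}{108\,\varepsilon}\Big).$$

By Proposition 3(i), $f$ satisfies Assumption 1. Moreover, $\|\nabla f\|\le\varepsilon$ corresponds to $\|\nabla F\|\le\frac1{18}$. Thus (9) holds with $Z=Q$. It holds with $Z=N$ if $u_0$ and $u_1$ are also placed in $y$.

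(i) Place all variables in $y$, with $q=\max\{5,\lfloor n/4\rfloor\}$, $d=n-1-2q$ and $\rho=\rho_*$. Then $\max\{d,1\}\ge n/12$ and $\rho^{-7(q-5)/25}\le2^{5-q}\le24/n$. Inequality (9) gives $H\le(480\rho_*+768)N/n$.

(ii) For $n\ge11$, use (i), since every simulation is an evaluation. For $n\le10$, take $q=5$, $d=0$ and $\rho=\rho_*$. Then $H\le(40\rho_*+32)Q$.

(iii) Take $d=0$, $q=\lfloor m/2\rfloor$ and $\rho=s/160000$, and place $u_0,u_1$ in $z$. Then $\rho_*\le\rho\le H$ and $40\rho N\le H/2$. Hence

$$Q\ge\frac H{64}\,\rho^{7(m-11)/50}.$$

Since $s\ge s_0$, we have $\rho\ge s^{25/28}$, and the assertion follows. □

*Remark 6* Take $s=s_0$ in (iii) and combine it with (i). If $m\ge11$ and $Q<cT\,2^{m-11}$, then $N=\Omega(nT)$ for every $n\ge1$. Part (iii) also remains true when evaluations return the whole gradient, because its proof uses $d=0$.

## 6 A two-block decomposition algorithm

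In this section we rescale so that $L=\varepsilon=1$ and $\Delta=T$.

Parts (i) and (ii) of Theorem 5 are sharp by a familiar argument. Forward differences in $y$ with step $1/(2\sqrt n)$ give a vector $g$ with $\|g-\nabla f(x)\|\le\frac14$. If $\|g\|\le\frac34$, we stop. Otherwise the step to $x-g/2$ lowers $f$ by at least $\|g\|(3\|g\|-1)/8>\frac19$. Thus $Q\le(n+1)(9T+1)$.

We now show that for $n\le2$, additional evaluations can replace simulations. Fix $k\in[2,T]$, and put

$$\kappa=2^{-15},\qquad\eta=\kappa/6,\qquad e(r)=\kappa\sqrt r\,\big(1+r/\sqrt k\big).$$

Given a centre $x^c=(y^c,z^c)$, let $\psi(x)=f(x)+\|x-x^c\|^2/(8k)$. Let $\mathcal Z$ be the ball of radius $k$ about $z^c$. A *slice map* returns, for a given $y$, a vector $SM(y)$ such that $(y,SM(y))$ has been evaluated and

$$\psi(y,SM(y))\le\min\Big\{\psi(y,z^c),\ \min_{z\in\mathcal Z}\psi(y,z)+\eta\Big\}. \tag{12}$$

**Proposition 7** *Condition (12) can be met with at most one simulation and $(Ck)^m$ evaluations. If $f(y,\cdot)$ is convex, $Ck^2$ evaluations suffice.*

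*Proof* See the appendix. □

The outer iteration uses the parallel cuts of [7]. Quadratic penalties absorb the errors made on the cuts and on the slices.

**Algorithm 1**

**Data:** $n\in\{1,2\}$, $k\in[2,T]$ and $x^c=0$.

**Restart rule:** Whenever an evaluated point satisfies $f\le f(x^c)-k/32$, make it the centre and go to Step 0.

**Step 0:** Set $B=y^c+[-k,k]^n$, $\Psi=\psi$ and $\bar x=(\bar y,\bar z)=(y^c,SM(y^c))$.

**Step 1:** Let $r$ be the length of a longest side of $B$, and let $i$ be its coordinate. If $r\le\frac18$, return $\bar x$.

**Step 2:** Cut $B$ into three equal parts along coordinate $i$. If $n=1$, sample the two cut points. If $n=2$, sample the two cut segments, including their ends, with spacing at most $\sqrt{e(r)}$. For each sample $y$, replace $\bar x$ by $(y,SM(y))$ if this strictly lowers $\Psi$.

**Step 3:** Remove from $B$ an outer third farthest from $\bar y$. Add $36\,e(r)(y_i-\bar y_i)^2/r^2$ to $\Psi$, using the current value of $\bar y_i$. Go to Step 1.

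**Theorem 8** *Let Assumption 1 hold, with $n\le2$ and $2\le k\le T$. Algorithm 1 returns an $\varepsilon$-stationary point after at most $N_k$ simulations, where*

$$N_k=\frac{CT\log k}{k}\quad(n=1),\qquad N_k=\frac{CT}{\sqrt k}\quad(n=2).$$

*It makes at most $N_k(Ck)^m$ evaluations. If $f$ is convex in $z$, then $CN_kk^2$ evaluations suffice.*

*Proof* There are at most $32T/k$ restarts. Between restarts, $r$ runs through the values $2k(2/3)^l>\frac18$, each at most twice. For $n=1$ this gives $O(\log k)$ calls of $SM$. For $n=2$, a cut has at most $\kappa^{-1/2}(rk)^{1/4}+2$ samples, which gives $O(\sqrt k)$ calls. The counts now follow from Proposition 7.

Consider the run after the last restart. Summing two geometric series over its iterations gives

$$\sum72\,e(r)/r\le72\cdot47\kappa\le\tfrac18 .$$

So the penalties added in Step 3 have total gradient at most $\frac18$ on the current box. Their total curvature is at most 1. In particular, $\nabla\Psi$ is 3-Lipschitz.

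We always have $\psi(\bar x)\le\Psi(\bar x)\le f(x^c)$ and $f(\bar x)>f(x^c)-k/32$. Hence

$$\|\bar x-x^c\|<k/2. \tag{13}$$

We claim that $\bar y$ stays in the interior of $B$, and that

$$\Psi(\bar x)\le\Psi(y,z)\quad\text{for all }z\in\mathcal Z\text{ and all }y\text{ on a face of }B\text{ created by a cut}. \tag{14}$$

Steps 2 and 3 preserve (14) on the old faces. Let $y$ lie on the new face, and let $z\in\mathcal Z$. By the error bound for linear interpolation, a neighbouring sample $y'$ satisfies $\Psi(y',z)\le\Psi(y,z)+3e(r)/8$. Since $\eta\le e(r)/2$, after Step 2 we have $\Psi(\bar x)\le\Psi(y,z)+e(r)$. The new face is at distance at least $r/6$ from $\bar y$. The new penalty is thus at least $e(r)$ on that face and zero at $\bar x$, which proves (14).

A replacement of $\bar x$ strictly lowers $\Psi$. By (13) and (14), the new $\bar y$ lies neither on an original face nor on a face created earlier. This proves the claim.

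At termination, $B$ has diameter at most $\sqrt2/8$. By (13), all its faces come from cuts. Follow the direction $-\nabla_y\Psi(\bar x)$ from $\bar y$ to the boundary of $B$. The descent lemma and (14) give $\|\nabla_y\Psi(\bar x)\|\le3\sqrt2/16$.

A step of length $\frac18$ from $\bar z$ along $-\nabla_z\psi(\bar x)$ stays in $\mathcal Z$. Hence (12) gives $\|\nabla_z\Psi(\bar x)\|\le8\eta+\frac18\le\frac14$. The proximal term and the penalties each contribute at most $\frac18$ to the gradient. Therefore

$$\|\nabla f(\bar x)\|\le\frac{3\sqrt2}{16}+\frac14+\frac18+\frac18<1. \qquad\square$$

**Corollary 9** *Let $n\in\{1,2\}$ and $T\ge s_0$.*

(i) *If $m\ge11$ and $s_0\le s\le c\sqrt T$, the least $Q$ for which a $(T/s,Q)$-method exists satisfies*

$$cT\,s^{(m-11)/8}\le Q\le T\,(Cs)^{2m}.$$

(ii) *For functions that satisfy Assumption 1 and are convex in $z$, $O(\log T)$ simulations suffice if $n=1$, and $O(\sqrt T)$ suffice if $n=2$. The number of evaluations is $O(T^{5/2})$, independently of $m$.*

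*Proof* For (i), use Theorem 5(iii), and Theorem 8 with $k$ a sufficiently large constant multiple of $s^2$. For (ii), take $k=T$. □

## 7 Concluding remarks

For $n\ge1$, $n+m\ge11$ and large $T$, each missing derivative costs order $T$ evaluations in the worst case. For $n\ge11$, no amount of work on the cheap block changes the order $nT$ of the simulations. This applies in particular to the optional improvement steps in the scheme of [9], as long as they access $f$ through evaluations. For $n\le2$ and $m\ge12$, saving a large factor $s\le c\sqrt T$ in simulations multiplies the evaluations by $s^{\Theta(m)}$. Convexity in $z$ removes this exponential cost.

Our lower-bound constants are extremely poor, partly because the scales were chosen to keep the dimension threshold low. The results determine orders of growth, not practical budgets. We have not determined the exact exponent in Corollary 9(i), or whether unlimited work on $z$ can improve the order $T$ when $3\le n\le10$. The hard functions have only a Lipschitz gradient, so the lower bounds do not cover classes with bounded higher derivatives.

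## Appendix A: Technical results

*Proof of Proposition 2* Write $G_P(x)=\|x\|^2-g(x)$, where

$$g(x)=\max_{(p,h)\in P}\{2\langle x,p\rangle-\|p\|^2-h\}.$$

Locally in $x$, the maximum can be restricted to a compact subset of $P$. Thus $g$ is finite and convex, and $\partial g(x)$ is the convex hull of the vectors $2p$ over the maximizing pairs.

The function $\phi=g+\|\cdot\|^2$ is 2-strongly convex. In terms of its conjugate,

$$E_P(x)=\phi^*(4x)-2\|x\|^2.$$

Hence $\hat x$ is unique and $\nabla E_P(x)=4(\hat x-x)$. The function $\phi^*(4\,\cdot)$ is convex with an 8-Lipschitz gradient, so $\nabla E_P$ is 4-Lipschitz. Taking $x'=x$ in (2) gives $E_P\ge G_P$. This proves (i).

The point $\hat x$ is characterized by $4x\in\partial\phi(\hat x)$. Equivalently, $x=(\hat x+\bar p)/2$ for some convex combination $\bar p$ of active points. Thus $\nabla E_P(x)=2(\hat x-\bar p)$. Every active point is within $G_P(\hat x)^{1/2}$ of $\hat x$, and $\|x-\hat x\|=\frac12\|\hat x-\bar p\|$. This proves (ii).

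In (iii), the sets $P$ and $P'$ have the same minimum and the same minimizing pairs at $\hat x$. So $\hat x$ also satisfies the optimality condition for $P'$, and the values and gradients agree. □

*Proof of Proposition 7* The gradient of $\psi(y,\cdot)$ is 2-Lipschitz. Put $\delta=\sqrt\eta/2$. Take a maximal $\delta$-separated subset, containing $z^c$, of the ball of radius $k+1$ about $z^c$. By volume comparison it has at most $(Ck)^m$ points. Evaluate them all and return the best.

To verify (12), let $z\in\mathcal Z$ and $g=\nabla_z\psi(y,z)$. Choose a point $z'$ of the set within $\delta$ of $z-\delta g/\|g\|$, or within $\delta$ of $z$ if $g=0$. Then $\langle g,z'-z\rangle\le0$ and $\|z'-z\|\le2\delta$. Hence $\psi(y,z')\le\psi(y,z)+\eta$.

In the convex case, take $l=\lceil k^2/\eta\rceil$ gradient steps with stepsize $\frac12$, starting from $z^c$. The values do not increase, and the standard estimate gives $\psi(y,z^l)-\psi(y,z)\le\|z^c-z\|^2/l\le\eta$ for every $z\in\mathcal Z$. □
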